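\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,array,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}

\title{\LARGE \bf Exact Nash Equilibrium Seeking under Per-Iteration Differential Privacy: The Threshold and the Optimal One-Bit Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper studies distributed Nash equilibrium seeking in aggregative games when every iteration must be differentially private against an eavesdropper. For arbitrary changes of one cost function, known compression-based algorithms reach the exact equilibrium with $(0,\delta_k)$-privacy at iteration $k$, where $\delta_k$ grows like $\ln k$ until it equals one. We show that exact convergence with $(\epsilon_k,\delta_k)$-privacy is possible if and only if $\sum_k(\delta_k+\epsilon_k^2)=\infty$. One bit per player per iteration suffices on every connected graph, and any constant privacy level allows linear convergence. For $(0,\delta_k)$-privacy we also find the optimal rate. With long messages, the mean square error is $\prod_{t<k}(1-\delta_t)$, up to an arbitrarily small loss in the exponent. With one-bit messages, smooth costs, decisions in $\mathbb{R}^n$ and $\delta_k\to0$, its optimal exponent relative to $\sum_{t<k}\delta_t$ is exactly $\frac{2}{n+2}(\frac{n}{n+2})^{n/2}$.
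\end{abstract}

\section{Introduction}
In an aggregative game, such as an electricity market, the cost of a player depends on its own decision and on the average of all decisions. Without a coordinator, the players must exchange messages to find a Nash equilibrium (NE). These messages use bandwidth and expose the cost functions. A distributed NE seeking (DNES) algorithm should therefore be accurate, send few bits, and satisfy differential privacy (DP).

Noise injection gives DP over the whole run but leaves a residual error~\cite{ye,chen}. For average consensus, such an error is known to be unavoidable~\cite{nozari}. A second line of work keeps exact convergence and asks for privacy at each iteration. Wang and Ba\c{s}ar~\cite{wb} obtained per-iteration $(0,\delta)$-DP in distributed optimization from a random quantizer. Huo, Chen, Ding, Dey and Shi~\cite{huo} carried this idea to aggregative games, and their paper is the closest to ours. Their algorithm CP-DNES converges to the NE in mean square and is $(0,\delta_k)$-DP at iteration $k$, with
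\begin{equation}\label{eq:old}
\delta_k=\min\{1,\;c'\ln(c''k+1)\}
\end{equation}
for constants $c',c''>0$. Their stated rate is $O(k^{-\omega})$, with $\omega\le 2/3$, for a weighted average of the errors. Zhao et al.~\cite{zhao} obtained a level of the form~\eqref{eq:old} for games with coupling constraints.

The level~\eqref{eq:old} is vacuous after finitely many iterations. Meng and Ma~\cite{meng} recently gave an infinite-horizon $(0,\delta)$ guarantee with sublinear convergence. Following Wang and Nedi\'c~\cite{wn}, they protect only those changes of a cost function that preserve its gradient step near the NE. A change of preference that moves the NE is not covered.

We keep the unrestricted adjacency of~\cite{huo} and ask how small the per-iteration levels can be, and how fast the error can then decay. We answer both questions by algorithms together with lower bounds for arbitrary algorithms. Table~\ref{tab:compare} gives a comparison.

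\begin{table}[htbp]
\centering\footnotesize
\caption{Compressed DNES algorithms with exact convergence}
\label{tab:compare}
\begin{tabular}{|m{0.12\linewidth}|m{0.18\linewidth}|m{0.27\linewidth}|m{0.2\linewidth}|}
\hline
Work & Protected changes & Privacy level & Mean square error\\ \hline
\cite{huo} & Arbitrary & $\min\{1,O(\ln k)\}$ & Sublinear\\ \hline
\cite{meng} & Away from the NE & $(0,\delta)$ over an infinite horizon & Sublinear\\ \hline
This paper & Arbitrary & Any $\{\delta_k\}$ with $\sum\delta_k=\infty$ (necessary) & $e^{-c\sum_{t<k}\delta_t}$\\ \hline
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item[1)] For the games of~\cite{huo} and any prescribed levels $(\epsilon_k,\delta_k)$, a one-bit algorithm meets these levels and has error $O(\exp(-c\sum_{t<k}(\delta_t+\epsilon_t^2)))$ (\textbf{Theorems~\ref{thm:conv} and~\ref{thm:dp}}). Thus~\eqref{eq:old} can be replaced by any constant, with linear convergence, or by a level as small as $1/(k\ln k)$.
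\item[2)] No algorithm converges exactly if $\sum_k(\delta_k+\epsilon_k^2)<\infty$, whatever the length of its messages (\textbf{Theorem~\ref{thm:lower}}).
\item[3)] For $(0,\delta_k)$-DP with $\delta_k\to0$, we find the best constant $c$ (\textbf{Theorem~\ref{thm:sharp} and Corollary~\ref{cor:main}}). It is $1$ for long messages. For one-bit messages and smooth costs it is
\begin{equation}\label{eq:psi}
\psi_n=\frac{2}{n+2}\Big(\frac{n}{n+2}\Big)^{n/2}.
\end{equation}
Neither constant depends on the graph, the number of players or the condition number.
\end{itemize}

Several tools are borrowed. We use shrinking quantizers~\cite{tl,bl}, a fixed-Jacobian form of the Josephy--Newton method~\cite{fp}, randomized response~\cite{warner}, and backtracking after transmission errors~\cite{schulman,feige}. The one-bit lower bound combines Ar\i kan's R\'enyi entropy argument~\cite{arikan}, which remains valid under feedback~\cite{bunte}, with a moment-entropy inequality of the type in~\cite{lyz}. The constant~\eqref{eq:psi} is a value of Gallager's function for the Poisson channel~\cite{wyner}. The role of Gallager's function in parameter transmission and in feedback coding was studied by Merhav~\cite{merhav} and Sahai~\cite{sahai}. Errors that are exponentially small in a sum of squared privacy levels also occur in user-level private estimation~\cite{kent}.

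\emph{Notations}: We write $\mathcal{N}=\{1,\dots,N\}$, $\mathrm{col}(\cdot)$ for a stacked vector, $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathbf{P}_{\X}$ for the projection onto $\X$. Subscripts $k,t$ count iterations. A superscript $s$ counts the steps of an underlying noiseless method.

\section{Preliminaries and Problem Statement}
\subsection{Attacker and DP}
At iteration $k=0,1,\dots$, player $i$ broadcasts to its neighbors a symbol $\sigma_{i,k}$ from a countable alphabet. An algorithm is \emph{$b$-bit} if the alphabet has $2^b$ elements, where silence counts as a symbol. Both $\sigma_{i,k}$ and the decision $x_{i,k}$ are measurable functions of the cost $f_i$, a private random variable $\omega_i$, and the symbols received before iteration $k$. The $\omega_i$ are independent, so the players share no secret key.

The attacker knows the algorithm and hears every link. Let $\sigma_k=\mathrm{col}(\sigma_{i,k})_{i\in\mathcal N}$, and call $T_k=(\sigma_0,\dots,\sigma_{k-1})$ the transcript.

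\begin{definition}[Adjacency~\cite{ye,huo}]
Two families of costs $\mathcal F$ and $\mathcal F'$ are adjacent if they differ in the cost of exactly one player.
\end{definition}

\begin{definition}[Per-iteration DP]\label{def:dp}
Let $\epsilon_k\in[0,1]$ and $\delta_k\in[0,1)$. An algorithm is $\{(\epsilon_k,\delta_k)\}$-DP if
\begin{equation}\label{eq:dp}
\begin{split}
&\Pp_{\mathcal F}[\sigma_k\in\mathcal O\mid T_k=\tau]\\
&\qquad\le e^{\epsilon_k}\Pp_{\mathcal F'}[\sigma_k\in\mathcal O\mid T_k=\tau]+\delta_k
\end{split}
\end{equation}
for all $k$, all adjacent $\mathcal F,\mathcal F'$, all sets $\mathcal O$, and all $\tau$ that have positive probability under both families.
\end{definition}

This is the quantity estimated in~\cite[Theorem~2]{huo}, whose proof fixes the earlier observations and compares the laws of the next message. We write
\[
\Lambda_k=\sum_{t<k}(\delta_t+\epsilon_t^2),\qquad \bar\lambda=\sup_t\,(\delta_t+\epsilon_t^2)\le2 .
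\]

\subsection{Problem Formulation}
Each of $N\ge2$ players chooses $x_i\in\X_i\subset\mathbb R^n$ to minimize $f_i(x_i,h(\bx))$, where $h(\bx)=\frac1N\sum_jx_j$. Put $\X=\prod_i\X_i$ and
\begin{align*}
g_i(x_i,z)&=\nabla_{x_i}f_i(x_i,z)+\tfrac1N\nabla_zf_i(x_i,z),\\
\Phi(\bx)&=\mathrm{col}\big(g_i(x_i,h(\bx))\big)_{i\in\mathcal N}.
\end{align*}

\begin{assum}\label{as:graph}
The graph is undirected and connected. Each player knows $N$ and its own index.
\end{assum}

\begin{assum}\label{as:convex}
Each $\X_i$ is nonempty, compact and convex, and $\|\bx\|\le D/2$ on $\X$. Each $f_i$ is continuously differentiable, and $f_i(x_i,h(\bx))$ is convex in $x_i$.
\end{assum}

An NE $\bx^*$ then exists and is characterized by
\begin{equation}\label{eq:vi}
(\bx-\bx^*)^\top\Phi(\bx^*)\ge0,\quad\forall\bx\in\X .
\end{equation}

\begin{assum}\label{as:mono}
For some $0<m\le L$, the maps $\Phi$ and $g_i(x_i,\cdot)$ are $L$-Lipschitz on $\X$ and $\mathbb R^n$, respectively, and $(\bx-\bx^*)^\top(\Phi(\bx)-\Phi(\bx^*))\ge m\|\bx-\bx^*\|^2$ on $\X$.
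\end{assum}

Every game considered in~\cite{huo} satisfies Assumptions~\ref{as:convex} and~\ref{as:mono}. We set $\kappa=L/m$ and suppose that the bounds $D,m,L$ are known; see Remark~\ref{rem:free} for unknown $m,L$. The next assumption is needed only to attain the constant $\psi_n$.

\begin{assum}\label{as:smooth}
The sets $\X_i$ are public, and $\Phi$ is continuously differentiable near $\X$. On $\X$, we have $\|\Phi\|\le C$ for a known $C$, $\|\nabla\Phi\|\le L$, and $\nabla\Phi$ has a known modulus of continuity.
\end{assum}

The goal is to make $\E\|\bx_k-\bx^*\|^2$ tend to zero as fast as Definition~\ref{def:dp} allows.

\section{Algorithm Development}\label{sec:alg}
CP-DNES feeds every randomized message into its state, so its step sizes must vanish. We instead describe a noiseless method by short words, and convey each word slowly through private symbols.

\begin{definition}
A \emph{word} is a string of $K$ bits, and a \emph{profile} consists of one word per player. A \emph{code} is a deterministic rule by which player $i$, given $f_i$ and any finite sequence of profiles, computes a \emph{prescribed} next word and a decision in $\X_i$. A sequence is \emph{correct} if each of its words is the one prescribed by the preceding profiles. A code is a $(K,\gamma,D_0)$-code if the decisions $\bx^s$ for the correct sequence of length $s$ satisfy $\|\bx^s-\bx^*\|\le D_0\gamma^s$ for all $s\ge0$.
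\end{definition}

A bit $u$ that depends on $f_i$ is transmitted only through one of two randomizers:
\[
\mathcal Z_t(u)=u\,\xi_t,\qquad \mathcal R_t(u)=u\oplus\xi_t' .
\]
Here $\xi_t$ and $\xi'_t$ are fresh private Bernoulli variables with means $\delta_t$ and $1/(1+e^{\epsilon_t})$. A \emph{frame} is a run of consecutive iterations in which each player repeatedly randomizes one fixed input.

Bits that are already determined by the transcript are \emph{flooded}. To flood a bit, its owner sends it for $N-1$ iterations. During these iterations, every other player sends $1$ if it has received a $1$ in them, and $0$ otherwise. Flooding $K+1$ bits from every player takes $N(N-1)(K+1)$ iterations.

Algorithm~\ref{alg:one} works for all privacy levels. A player decodes its own bits \emph{from the symbols it has sent}, and floods the result even when it knows that the result is wrong. Hence flooding tells the attacker nothing new. Errors are removed later by means of a private flag.

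\begin{algorithm}[t]
\caption{One-bit DNES with backtracking}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE A code with $K$-bit words; $B=\ln(256N(K+1))$.
\STATE Start from the empty sequence of profiles and its decisions.
\FOR{rounds $j=1,2,\dots$, each player $i$}
\STATE Form $K+1$ bits: the prescribed next word, and a flag that is $1$ if and only if some word of player $i$ in the sequence differs from the prescribed one.
\STATE For each of these bits $u$ in turn, use the shortest frame with $\sum(\delta_t+\epsilon_t^2)\ge11B$. If $\sum\delta_t\ge B$ in this frame, send $\mathcal Z_t(u)$, and decode $1$ if and only if a $1$ was sent. Otherwise send $\mathcal R_t(u)$, and decode $1$ if and only if $\sum\tanh(\epsilon_t/2)(2\sigma_{i,t}-1)>0$.
\STATE Flood the decoded bits.
\STATE If some decoded flag is $1$, delete the last profile, if any. Otherwise append the decoded profile.
\STATE Adopt the decision given by the first $\lceil j/2\rceil$ profiles, or by all profiles if there are fewer.
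\ENDFOR
\end{algorithmic}
\end{algorithm}

Repeating each bit loses a constant factor in the exponent. Algorithm~\ref{alg:two} avoids this loss when $\epsilon_k=0$ and $\delta_k\to0$. Each player keeps a list of candidates for its word and tests a random window of the list. Since $\mathcal Z_t$ never turns $0$ into $1$, the prescribed word is never discarded. For a list of size $\ell$, the window has size
\begin{equation}\label{eq:window}
w(\ell)=\begin{cases}\lceil q\ell\rceil,&\ell\ge3,\\ 1,&\ell\le2,\end{cases}
\qquad q=\Big(\frac n{n+2}\Big)^{n/2}.
\end{equation}

\begin{algorithm}[t]
\caption{One-bit DNES with list elimination}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE A code with $K$-bit words; $\eta\in(0,1)$; $R=K+N(N-1)(K+1)$; $k_0$ such that $\delta_t\le\eta^2/(R+1)$ for all $t\ge k_0$.
\STATE Start from the empty sequence. Let each list contain all $2^K$ words in lexicographic order. Send zeros before iteration $k_0$.
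\FOR{rounds $j=1,2,\dots$, each player $i$}
\STATE Draw a uniform position in the list and broadcast it in $K$ iterations. The window consists of the $w(\ell)$ cyclically consecutive entries that start there.
\STATE Let $u=1$ if the prescribed word is in the window, and $u=0$ otherwise. Send $\mathcal Z_t(u)$ in the shortest frame with $\sum\delta_t\ge\eta$.
\STATE If a $1$ was sent in the frame, replace the list by the window.
\STATE Flood the first entry of the list and a bit that tells whether it is the only entry.
\STATE If all $N$ lists are singletons, append their profile and reset the lists. Adopt the decision given by the current sequence.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We also use a \emph{long-message variant} with a parameter $B>0$ and symbols of $N(K+1)$ bits. A round begins with the shortest frame in which $\prod(1-\delta_t)\le e^{-B}$. At each of its iterations, a player sends its prescribed word with probability $\delta_t$ and a blank otherwise. For the next $N-1$ iterations, every player forwards all words that it has sent or received in this round. If all $N$ words were sent, their profile is appended. The decisions are those given by the current sequence.

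\section{Convergence Analysis}
We first construct the codes.

\begin{lem}\label{lem:code}
Let Assumptions~\ref{as:convex} and~\ref{as:mono} hold.
\begin{itemize}
\item[(a)] There is a $(K_1,\gamma_1,D)$-code with $\gamma_1=1-1/(4\kappa^2)$ and $K_1=n\lceil\log_2(12\kappa\sqrt{nN})\rceil$.
\item[(b)] For every $\gamma\in(0,1)$ there is a $(K,\gamma,D)$-code with finite $K$.
\item[(c)] If Assumption~\ref{as:smooth} also holds, then for every $\gamma\in(0,1)$ there is a $(K,\gamma,D_\gamma)$-code with $K=n\lceil\log_2(3\sqrt{nN}/\gamma)\rceil$. The constant $D_\gamma$ depends only on $\gamma$ and the known data.
\end{itemize}
\end{lem}
\begin{proof}
See Appendix~\ref{app:code}.
\end{proof}

As $\gamma\to0$, code (c) spends only $n+o(1)$ bits per player for each halving of the error. This is why $\kappa$ and $N$ do not appear in $\psi_n$.

\begin{thm}\label{thm:conv}
Under Assumptions~\ref{as:graph}--\ref{as:mono}, for any levels $\{(\epsilon_k,\delta_k)\}$, Algorithm~\ref{alg:one} with the code of Lemma~\ref{lem:code}(a) satisfies
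\[
\E\|\bx_k-\bx^*\|^2\le3D^2e^{-c\Lambda_k},\quad\forall k\ge0,
\]
where $c^{-1}=4\kappa^2(K_1+1)\big(12\ln(256N(K_1+1))+N^2\bar\lambda\big)$.
\end{thm}
\begin{proof}
A round without decoding errors either extends the correct part of the sequence or shortens the remainder. Appendix~\ref{app:conv} shows that such rounds dominate.
\end{proof}

\begin{thm}\label{thm:sharp}
Let Assumptions~\ref{as:graph}--\ref{as:mono} hold, let $\epsilon_k\equiv0$ and $\sum_k\delta_k=\infty$, and fix $\zeta>0$.
\begin{itemize}
\item[(a)] If $\sup_k\delta_k<1$, then for some finite $b$ the long-message variant is a $b$-bit algorithm with
\[
\E\|\bx_k-\bx^*\|^2\le C_\zeta\prod_{t<k}(1-\delta_t)^{1-\zeta}.
\]
\item[(b)] If $\delta_k\to0$ and Assumption~\ref{as:smooth} holds, then Algorithm~\ref{alg:two} with suitable parameters satisfies
\[
\E\|\bx_k-\bx^*\|^2\le C_\zeta\exp\Big(-(\psi_n-\zeta)\sum_{t<k}\delta_t\Big).
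\]
\end{itemize}
Here $b$ and $C_\zeta$ depend only on $\zeta$, the levels and the known data.
\end{thm}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\begin{rem}\label{rem:free}
Like CP-DNES, Algorithm~\ref{alg:one} can converge without knowledge of $m$ and $L$. In the construction of Lemma~\ref{lem:code}(a), use the step size $1/(s+1)$, and describe $x_i^s$ itself to accuracy $1/(s+1)$ using several words. For large $s$, the error $r_s$ of the $s$-th gradient step obeys $r_{s+1}\le(1-\frac{m}{2(s+1)})r_s+\frac{L\sqrt N}{(s+1)^2}$, so $r_s\to0$. The proof of Theorem~\ref{thm:conv} then gives mean square convergence whenever $\Lambda_k\to\infty$.
\end{rem}

\section{Differential Privacy Analysis}
We now verify privacy and then show that the preceding results are optimal.

\begin{thm}\label{thm:dp}
For any code, Algorithm~\ref{alg:one} is $\{(\epsilon_k,\delta_k)\}$-DP. Algorithm~\ref{alg:two} and the long-message variant are $\{(0,\delta_k)\}$-DP. No bound on the gradients, or on the difference between adjacent costs, is needed.
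\end{thm}
\begin{proof}
The timing of the frames depends only on the levels. The decoded bits, the lists and the sequence of profiles are functions of the transcript. Given $T_k$, a flooded or forwarded symbol is therefore the same under $\mathcal F$ and $\mathcal F'$. A bit of a random position has the same conditional law under both.

In a frame, the players randomize independently, and the input of player $i$ is a function of $(f_i,T_k)$. So only one input can differ between $\mathcal F$ and $\mathcal F'$. The randomizer $\mathcal R_k$ has likelihood ratios at most $e^{\epsilon_k}$. The other two randomizers output $0$, or a blank, with probability at least $1-\delta_k$ for every input. Their laws thus differ by at most $\delta_k$ in total variation. In each case~\eqref{eq:dp} holds.
\end{proof}

For the lower bounds, fix any $p>0$, let each $\X_i$ be the unit ball, and take
\begin{equation}\label{eq:hard}
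f_i(x_i,h)=\tfrac12\|x_i-s_i\|^2+pN\,h^\top x_i ,
\end{equation}
where $s_1=\vartheta$, $\|\vartheta\|\le1$, and $s_i=0$ for $i\ne1$. These are energy consumption games of the type simulated in~\cite{huo}. They satisfy Assumptions~\ref{as:convex}--\ref{as:smooth} with $m=1+p$ and $L=1+p+pN$. The solution of $\Phi(\bx)=0$ lies in $\X$, so it is the NE, and
\[
x_2^*=-a\vartheta,\qquad a=\frac{p}{(1+p)(1+p+pN)} .
\]
Let $e_k$ be the supremum of $\E\|\bx_k-\bx^*\|^2$ over these games.

\begin{thm}\label{thm:lower}
Consider any algorithm, on any graph, that is $\{(\epsilon_k,\delta_k)\}$-DP on the games~\eqref{eq:hard}.
\begin{itemize}
\item[(a)] We have $e_k\ge\frac{a^2}{2}\prod_{t<k}(1-\delta_t)^2e^{-\epsilon_t^2/4}$. If $\epsilon_t\equiv0$, then $e_k\ge a^2\prod_{t<k}(1-\delta_t)$. Both bounds already hold for the maximum over two fixed games.
\item[(b)] Suppose that the algorithm is one-bit, $\epsilon_k,\delta_k\to0$, and $\Lambda_k\to\infty$. Then
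\[
\ln\frac1{e_k}\le(1+o(1))\sum_{t<k}\Big(\psi_n\delta_t+\frac{\epsilon_t^2}{4(n+2)}\Big).
\]
\end{itemize}
\end{thm}
\begin{proof}
Player~2 can learn $\vartheta$ only from the transcript. Appendix~\ref{app:lower} bounds the speed at which the transcript can localize $\vartheta$.
\end{proof}

Define the \emph{exponent} of an algorithm on a class of games as $\liminf_k\Lambda_k^{-1}\ln(1/\sup\E\|\bx_k-\bx^*\|^2)$, where the supremum is over the class.

\begin{cor}\label{cor:main}
Consider a class of games that satisfy Assumptions~\ref{as:graph}--\ref{as:mono} with common known data, and suppose that it contains the games~\eqref{eq:hard} for some $p>0$.
\begin{itemize}
\item[(a)] Some $\{(\epsilon_k,\delta_k)\}$-DP algorithm converges in mean square on every game of the class if and only if $\sum_k(\delta_k+\epsilon_k^2)=\infty$. In that case one bit suffices.
\item[(b)] Let $\epsilon_k\equiv0$, $\delta_k\to0$ and $\sum_k\delta_k=\infty$. The supremum of the exponents of $\{(0,\delta_k)\}$-DP algorithms with finite alphabets is $1$. If the class also satisfies Assumption~\ref{as:smooth}, the supremum over one-bit algorithms is $\psi_n$.
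\end{itemize}
\end{cor}
\begin{proof}
Achievability follows from Theorems~\ref{thm:conv}--\ref{thm:dp}. If the series in (a) converges, the first product in Theorem~\ref{thm:lower}(a) has a positive limit, so convergence fails on one of two games. The upper bounds in (b) follow from Theorem~\ref{thm:lower}, since $-\ln(1-\delta_k)\sim\delta_k$.
\end{proof}

\begin{rem}
Per-iteration privacy does not hide the costs forever, and no exactly convergent algorithm can do so in this model. If the whole transcript $T_k$ is $(0,\delta)$-DP, then~\eqref{eq:twopoint} gives $e_k\ge a^2(1-\delta)$. A restriction of adjacency, as in~\cite{wn,meng}, is thus necessary for an infinite-horizon guarantee. By~\eqref{eq:overlap}, the long-message variant makes $T_k$ private with $1-\delta=\prod_{t<k}(1-\delta_t)$, and its error is $O((1-\delta)^{1-\zeta})$. It is therefore nearly optimal for whole transcripts too, at all horizons simultaneously.
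\end{rem}

\begin{rem}
When $\epsilon_k\equiv0$, one may also require~\eqref{eq:dp} without conditioning on $T_k$. To achieve this, run Algorithm~\ref{alg:one} with levels $\delta_k/N$, and replace each flooding symbol $u$ by two symbols $\xi$ and $\xi\oplus u$, where $\xi$ is a fresh fair bit. Then $\sigma_k$ is uniform during flooding, and $\sigma_k=0$ with probability at least $1-\delta_k$ in a frame. Only the constant $c$ in Theorem~\ref{thm:conv} changes.
\end{rem}

\section{Numerical Illustration}
The values in this section are computed from the formulas; no simulation is reported. For $n=1,2,3,10$, the constant $\psi_n$ is about $0.385$, $0.250$, $0.186$ and $0.067$, and $\psi_n\sim2/(en)$. In particular, the dependence of $c$ on $n$ in Theorem~\ref{thm:conv} is optimal up to logarithmic factors.

The five-user energy game in~\cite{huo} has $n=1$ and an affine $\Phi$, so Theorems~\ref{thm:conv} and~\ref{thm:sharp} apply to it. The three compressors tested there have $\delta_k=\min\{1,c'\ln(k+1)\}$ with $c'=0.48$, $0.12$ and $0.08$. These levels reach one after about $8$, $4.2\times10^3$ and $2.7\times10^5$ iterations. Algorithm~\ref{alg:one} can keep $\delta_k=0.01$ forever and converge linearly. With $\delta_k=1/(2\sqrt{k+1})$, Algorithm~\ref{alg:two} has error $O(e^{-0.38\sqrt k})$, whereas no one-bit algorithm achieves $O(e^{-0.39\sqrt k})$ uniformly on the games~\eqref{eq:hard}.

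These rate comparisons are asymptotic. The constants $c^{-1}$, $C_\zeta$ and $b$ can be very large, and we do not claim a smaller error over short runs.

\section{Conclusion and Future Work}
Exact NE seeking is compatible with per-iteration DP precisely when $\sum_k(\delta_k+\epsilon_k^2)$ diverges. For vanishing levels $(0,\delta_k)$, the optimal exponent is $1$ with long messages, and it is $\psi_n$ with one bit and smooth costs.

We have not determined the one-bit constant without Assumption~\ref{as:smooth}, for non-vanishing levels, or for $\epsilon_k>0$. Reducing the constants to a practical size is a further task.

\appendix
\subsection{Useful Lemmas}
\begin{lem}\label{lem:rect}
Given $T_k=\tau$, the variables $\omega_i$ are independent, and the law of $(\sigma_{i,k},x_{i,k})$ depends only on $f_i$ and $\tau$.
\end{lem}
\begin{proof}
We have $T_k=\tau$ if and only if every player, when given the incoming symbols recorded in $\tau$, sends the symbols recorded in $\tau$. For player $i$ this is a condition on $\omega_i$ that depends only on $(f_i,\tau)$. Conditioning independent variables on separate conditions leaves them independent.
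\end{proof}

\begin{lem}\label{lem:gap}
Fix $\rho>0$, and put $\alpha=1/(1+\rho)$ and $\psi(\rho)=\max_{0\le v\le1}(v-v^{1+\rho})$. For a bounded random variable $X\ge0$, let $\Delta(X)=\E X-(\E X^\alpha)^{1/\alpha}$.
\begin{itemize}
\item[(a)] $\Delta(X+X')\le\Delta(X)+\Delta(X')$.
\item[(b)] If $0\le X\le\delta$, then $\Delta(X)\le\psi(\rho)\delta$.
\item[(c)] If $\beta\le X\le(1+\theta)\beta$ for a constant $\beta\ge0$, then $\Delta(X)\le\big(\frac{1-\alpha}{8}\theta^2+O(\theta^3)\big)\E X$ as $\theta\to0$, uniformly in $X$.
\end{itemize}
\end{lem}
\begin{proof}
Part (a) is the reverse Minkowski inequality. For (b), assume $\delta>0$ and write $\E X=v\delta$. Since $(X/\delta)^\alpha\ge X/\delta$, we have $(\E X^\alpha)^{1/\alpha}\ge\delta v^{1+\rho}$. For (c), assume $\beta>0$. The variable $U=X/\E X-1$ has mean zero and lies in an interval of length at most $\theta$. Hence $|U|\le\theta$ and $\E U^2\le\theta^2/4$. Taylor's formula gives $(\E(1+U)^\alpha)^{1/\alpha}=1-\frac{1-\alpha}{2}\E U^2+O(\theta^3)$.
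\end{proof}

The maximum defining $\psi(\rho)$ is attained at $v=(1+\rho)^{-1/\rho}$. For $\rho=2/n$ this is the number $q$ in~\eqref{eq:window}, and $\psi(2/n)=\psi_n$. Both the maximizer and the maximum increase with $\rho$. Therefore, for $\rho=2/n$,
\begin{equation}\label{eq:q}
q\le\tfrac1{\sqrt3},\quad\psi_n<\tfrac25,\quad\frac{q}{q-\psi_n}=q^{-\rho}=1+\rho\le3 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}
A vector in $\mathbb R^n$ of norm at most $r'$ can be described to accuracy $r''<r'$ by $n\lceil\log_2(\sqrt n\,r'/r'')\rceil$ bits: divide $[-r',r']$ into equal cells and round each coordinate to a midpoint. We call $r'$ the range. If a vector is out of range, the zero word is prescribed. We show that this never happens along the correct sequence.

\emph{(a)} Let $r_s=D\gamma_1^s$, $\bx^0\in\X$ and $y_i^{-1}=0$. Word $s+1$ of player $i$ describes $x_i^s-y_i^{s-1}$ with range $3r_s$ and accuracy $r_s/(4\kappa\sqrt N)$, which takes $K_1$ bits. All players add the described vector to $y_i^{s-1}$ to obtain $y_i^s$. Player $i$ then sets
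\[
x_i^{s+1}=\mathbf P_{\X_i}\big[x_i^s-\tfrac m{L^2}\,g_i(x_i^s,h(\by^s))\big].
\]

We claim that $\|\bx^s-\bx^*\|\le r_s$ and $\|x_i^s-y_i^{s-1}\|\le3r_s$. This is clear for $s=0$. If it holds at $s$, then $\|y_i^s-x_i^s\|\le r_s/(4\kappa\sqrt N)$, and $\|h(\by^s)-h(\bx^s)\|$ obeys the same bound. So the stacked gradient differs from $\Phi(\bx^s)$ by at most $mr_s/4$. By~\eqref{eq:vi}, $\bx^*=\mathbf P_\X[\bx^*-\frac m{L^2}\Phi(\bx^*)]$, and Assumption~\ref{as:mono} gives
\[
\big\|\bx^s-\bx^*-\tfrac m{L^2}(\Phi(\bx^s)-\Phi(\bx^*))\big\|^2\le(1-\kappa^{-2})r_s^2 .
\]
Since projections are nonexpansive,
\[
\|\bx^{s+1}-\bx^*\|\le\Big(1-\frac1{2\kappa^2}+\frac1{4\kappa^2}\Big)r_s=r_{s+1}.
\]
Finally, $\|x_i^{s+1}-y_i^s\|\le r_{s+1}+r_s+r_s/4\le3r_{s+1}$, because $\gamma_1\ge3/4$.

\emph{(b)} Choose $l$ with $\gamma_1^l\le\gamma$. The new word of player $i$ is the table of its prescribed words in code (a), for all continuations of the current sequence by fewer than $l$ profiles. This table has a fixed finite size. From the $N$ tables, every player reconstructs the next $l$ correct profiles of code (a).

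\emph{(c)} Let $\mu=m\gamma/4$. Choose $r\in(0,D]$ such that $\nabla\Phi$ varies by at most $\mu/2$ between points of $\X$ at distance at most $2r$.

The code has a start-up phase. The players run code (a) up to a step $s$ with $2D\gamma_1^s\le r$, and set $\bz^0=\mathbf P_\X[\by^s]$. Then $\|\bz^0-\bx^*\|\le r$. Next, each player describes its rows of $\Phi(\bz^0)$ and $\nabla\Phi(\bz^0)$, which are bounded by $C$ and $L$. This gives a common vector $\bv^0$ and a common matrix $J$ with
\[
\|\bv^0-\Phi(\bz^0)\|\le\mu r,\qquad\|J-\nabla\Phi(\bz^0)\|\le\mu/2 .
\]
When cut into $K$-bit words, the start-up takes a number $s_0$ of profiles that is fixed in advance. On the convex set $\mathcal U=\{\bx\in\X:\|\bx-\bx^*\|\le r\}$ we have $\|\nabla\Phi-J\|\le\mu$.

Now put $r_s=r\gamma^s$ and $M_s(\bx)=\bv^s+J(\bx-\bz^s)$. By a common rule, the players select $\bz^{s+1}\in\X$ such that
\begin{equation}\label{eq:newton}
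(\bx-\bz^{s+1})^\top M_s(\bz^{s+1})\ge0,\quad\forall\bx\in\X .
\end{equation}
Such a point exists by Brouwer's theorem applied to $\bx\mapsto\mathbf P_\X[\bx-M_s(\bx)]$. Player $i$ describes its block of $\Phi(\bz^{s+1})-M_s(\bz^{s+1})$ with range $3\mu r_s$ and accuracy $\mu r_{s+1}/\sqrt N$, which takes $K$ bits. Adding the described vector to $M_s(\bz^{s+1})$ gives $\bv^{s+1}$.

We claim that $\|\bz^s-\bx^*\|\le r_s$ and $\|\bv^s-\Phi(\bz^s)\|\le\mu r_s$. This holds for $s=0$. If it holds at $s$, then
\begin{equation}\label{eq:model}
\|M_s(\bx)-\Phi(\bx)\|\le\mu r_s+\mu\|\bx-\bz^s\|,\quad\forall\bx\in\mathcal U .
\end{equation}
Let $d=\bz^{s+1}-\bx^*$. Applying Assumption~\ref{as:mono} at $\bx^*+\theta d$ and letting $\theta\downarrow0$ gives $d^\top\nabla\Phi(\bx^*)d\ge m\|d\|^2$. Hence $d^\top Jd\ge(m-\mu)\|d\|^2$. By~\eqref{eq:vi}, \eqref{eq:newton} and~\eqref{eq:model},
\begin{align*}
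0&\ge d^\top\big(M_s(\bz^{s+1})-\Phi(\bx^*)\big)\\
&=d^\top Jd+d^\top\big(M_s(\bx^*)-\Phi(\bx^*)\big)\\
&\ge(m-\mu)\|d\|^2-2\mu r_s\|d\| .
\end{align*}
Thus $\|d\|\le2\mu r_s/(m-\mu)\le r_{s+1}$, and $\bz^{s+1}\in\mathcal U$. Now~\eqref{eq:model} gives $\|M_s(\bz^{s+1})-\Phi(\bz^{s+1})\|\le3\mu r_s$. All blocks are therefore in range, and $\|\bv^{s+1}-\Phi(\bz^{s+1})\|\le\mu r_{s+1}$. This proves the claim.

Take $\bx^0$ as the decision during the start-up, and $\bz^s$ after $s_0+s$ profiles. Then (c) holds with $D_\gamma=D\gamma^{-s_0}$.

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
If a frame uses $\mathcal Z_t$, a bit is decoded wrongly with probability at most $\prod(1-\delta_t)\le e^{-B}$. Otherwise $\sum\epsilon_t^2\ge10B$ in the frame. Put $\beta_t=\tanh(\epsilon_t/2)$, so that $\beta_t^2\ge\epsilon_t^2/5$ for $\epsilon_t\le1$. Given the past, the variables $\beta_t(2\sigma_{i,t}-1)(2u-1)$ are independent, take the values $\pm\beta_t$, and have means $\beta_t^2$. By Hoeffding's inequality, the error probability is at most $\exp(-\frac12\sum\beta_t^2)\le e^{-B}$.

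Call a round bad if one of its $N(K_1+1)$ bits is decoded wrongly. Given the past, this has probability at most $2^{-8}$. By a union bound over sets of rounds, more than $j/4$ of the first $j$ rounds are bad with probability at most $2^j(2^{-8})^{j/4}=2^{-j}$.

Let $\Upsilon$ be the length of the longest correct prefix of the sequence, minus the number of remaining profiles. Consider a round that is not bad. If the sequence is correct, no flag is raised and the prescribed profile is appended. If it is not correct, some flag is raised and a profile outside the correct prefix is deleted. In both cases $\Upsilon$ increases by one. A bad round decreases $\Upsilon$ by at most one.

So, with probability at least $1-2^{-j}$, we have $\Upsilon\ge j/2$ after $j$ rounds, and then the first $\lceil j/2\rceil$ profiles are correct. The error never exceeds $D$. The mean square error after $j$ rounds is therefore at most
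\[
D^2\gamma_1^j+D^22^{-j}\le2D^2\gamma_1^j .
\]

A frame contributes at most $11B+2\le12B$ to $\Lambda_k$. Hence a round, finished or not, contributes at most $\Xi=(K_1+1)(12B+N^2\bar\lambda)$. The number $j$ of rounds finished before iteration $k$ is deterministic and is at least $\Lambda_k/\Xi-1$. The theorem follows from $3/4\le\gamma_1\le e^{-1/(4\kappa^2)}$.

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
In both algorithms the sequence is always correct. If $S_j$ is its length after $j$ rounds, the squared error is at most $D_0^2\gamma^{2S_j}$.

\emph{(a)} Let $B>\ln(N+1)$, and use Lemma~\ref{lem:code}(b) with $\gamma^2=e^{-B}$. Given the past, a round fails to append a profile with probability at most $Ne^{-B}$. Hence $\E\gamma^{2S_j}\le((N+1)e^{-B})^j$.

Put $\lambda_t=-\ln(1-\delta_t)$ and $\lambda^*=\sup_t\lambda_t<\infty$. The sum of $\lambda_t$ over a round is at most $B+N\lambda^*$. So at least $\sum_{t<k}\lambda_t/(B+N\lambda^*)-1$ rounds are finished before iteration $k$. It remains to choose $B$ so large that
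\[
\frac{B-\ln(N+1)}{B+N\lambda^*}\ge1-\zeta .
\]

\emph{(b)} Let $\rho=2/n$ and $\nu=1-e^{-\eta}$. Given the past, a list of size $\ell\ge2$ shrinks to size $w(\ell)$ in the next round with probability at least $v\nu$, where $v=w(\ell)/\ell$. By~\eqref{eq:q}, $v\ge\min\{q,1/2\}>\psi_n$. The number $G$ of rounds until the list shrinks is stochastically dominated by a geometric variable with parameter $v\nu$. Thus, conditionally on the past,
\[
\E e^{\psi_n\nu G}\le\E(1-\psi_n\nu)^{-G}\le\frac v{v-\psi_n}.
\]
By~\eqref{eq:q}, the right side is at most $q^{-\rho}$ for $\ell\ge3$, and at most $5$ for $\ell=2$.

After $l$ reductions, the list has at most $q^l2^K+1/(1-q)$ entries. For $l_0=\lceil K\ln2/\ln(1/q)\rceil$ this is less than $4$. Since $w(3)\le2$, at most $l_0+1$ reductions start from a size $\ell\ge3$, and at most one starts from $\ell=2$. The number $G_i$ of rounds from a reset until list $i$ is a singleton therefore satisfies
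\[
\E e^{\psi_n\nu G_i}\le5q^{-\rho(l_0+1)}\le45\cdot2^{\rho K}.
\]

Use the code of Lemma~\ref{lem:code}(c), for which $2^{\rho K}\le36nN/\gamma^2$. Appending a profile takes $\max_iG_i$ rounds. Bounding a maximum by a sum gives, conditionally on the past,
\[
\E e^{\psi_n\nu\max_iG_i}\le A:=1620\,nN^2\gamma^{-2}.
\]
Markov's inequality for the total duration of $s$ profiles now yields
\[
\Pp[S_j<s]\le A^se^{-\psi_n\nu j}.
\]
Choose $\gamma$ so small that $\gamma^2A^{1-\eta}=(1620nN^2)^{1-\eta}\gamma^{2\eta}\le1/2$. Then
\begin{align*}
\E\gamma^{2S_j}&\le\sum_{s\ge0}\gamma^{2s}\,\Pp[S_j<s+1]^{1-\eta}\\
&\le2A^{1-\eta}e^{-(1-\eta)\psi_n\nu j}.
\end{align*}

A round consists of one frame and $R$ other iterations. By the choice of $k_0$, the sum of $\delta_t$ over a round is at most $\eta+\eta^2$. So at least $(\Lambda_k-\Lambda_{k_0})/(\eta+\eta^2)-1$ rounds are finished before iteration $k$. The mean square error is thus at most a constant times
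\[
\exp\Big(-\psi_n\,\frac{(1-\eta)(1-e^{-\eta})}{\eta+\eta^2}\,\Lambda_k\Big).
\]
The fraction tends to one as $\eta\to0$. Choosing first $\eta$, then $\gamma$, and then $k_0$ proves (b).

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
By Lemma~\ref{lem:rect}, the law of $x_{2,k}$ given $T_k=\tau$ does not depend on $\vartheta$. Any two of the games~\eqref{eq:hard} are adjacent.

\emph{(a)} Fix a unit vector $\vartheta_0$, and let $P_k,Q_k$ be the laws of $T_k$ for $\vartheta=\pm\vartheta_0$. Put $O_k=\sum_\tau\min\{P_k(\tau),Q_k(\tau)\}$. Since $\|x-a\vartheta_0\|^2+\|x+a\vartheta_0\|^2\ge2a^2$ for all $x$, the errors in the two games add up to at least $2a^2O_k$. The larger one is at least $a^2O_k$, and so
\begin{equation}\label{eq:twopoint}
e_k\ge a^2O_k .
\end{equation}

Let $W,W'$ be the two conditional laws of $\sigma_t$, given a transcript that is possible in both games. Applying~\eqref{eq:dp} to the set $\{W>e^{\epsilon_t}W'\}$ gives $\sum\min\{W,e^{\epsilon_t}W'\}\ge1-\delta_t$. The same holds with $W$ and $W'$ exchanged. If $\epsilon_t\equiv0$, it follows that $O_{t+1}\ge(1-\delta_t)O_t$, so
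\begin{equation}\label{eq:overlap}
O_k\ge\prod_{t<k}(1-\delta_t).
\end{equation}

In general, all $v,v'\ge0$ satisfy
\[
\min\{v,e^\epsilon v'\}+\min\{v',e^\epsilon v\}\le2\cosh(\epsilon/2)\sqrt{vv'}.
\]
Indeed, for $v'\le v\le e^\epsilon v'$ the left side is $v+v'$ and the bound is immediate, and increasing $v$ further changes only the right side. Hence
\[
\sum\sqrt{WW'}\ge\frac{1-\delta_t}{\cosh(\epsilon_t/2)}\ge(1-\delta_t)e^{-\epsilon_t^2/8}.
\]
By induction, $\sum_\tau\sqrt{P_kQ_k}\ge\prod_{t<k}(1-\delta_t)e^{-\epsilon_t^2/8}$. The Cauchy--Schwarz inequality gives $(\sum_\tau\sqrt{P_kQ_k})^2\le2O_k$. Together with~\eqref{eq:twopoint}, this proves (a).

\emph{(b)} Fix $\rho\in(0,2/n)$ and $\alpha=1/(1+\rho)$. Let $\pi$ be the uniform density on the unit ball, and define
\[
\pi_\tau(\vartheta)=\pi(\vartheta)\Pp_\vartheta[T_k=\tau],\quad
H_k=\sum_\tau\Big(\int\pi_\tau^\alpha\Big)^{1/\alpha}.
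\]

\emph{Step 1: a small error forces a small $H_k$.} Let $\hat\vartheta_\tau=-\E[x_{2,k}\mid T_k=\tau]/a$ and $r^2=e_k/a^2$, which is positive by (a). Jensen's inequality gives $\sum_\tau\int\pi_\tau\|\vartheta-\hat\vartheta_\tau\|^2\le r^2$. Put $\chi_\tau(\vartheta)=1+\|\vartheta-\hat\vartheta_\tau\|^2/r^2$. By H\"older's inequality,
\[
\Big(\int\pi_\tau^\alpha\Big)^{1/\alpha}\le\Big(\int\pi_\tau\chi_\tau\Big)\Big(\int_{\mathbb R^n}\chi_\tau^{-1/\rho}\Big)^{\rho}.
\]
The last integral equals $Ir^n$, where $I=\int(1+\|v\|^2)^{-1/\rho}dv$ is finite because $2/\rho>n$. Summing over $\tau$ gives
\begin{equation}\label{eq:moment}
H_k\le2I^\rho(e_k/a^2)^{n\rho/2}.
\end{equation}

\emph{Step 2: $H_k$ decreases slowly.} Fix $\tau$ with $\int\pi_\tau>0$. Draw $\vartheta$ with density proportional to $\pi_\tau^\alpha$, and let $X_y=\Pp_\vartheta[\sigma_{1,k}=y\mid T_k=\tau]$ for $y\in\{0,1\}$. By Lemma~\ref{lem:rect}, the symbols of the other players contribute factors that do not depend on $\vartheta$ and that sum to one. Thus the extensions of $\tau$ contribute to $H_{k+1}$ the term of $\tau$ in $H_k$, multiplied by
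\[
\Gamma=\sum_y(\E X_y^\alpha)^{1/\alpha}=1-\Delta(X_0)-\Delta(X_1).
\]
Since $X_y^\alpha\ge X_y$, we always have $\Gamma\ge2^{-\rho}$.

Let $\beta_y$ be the infimum of $X_y$ over $\{\pi_\tau>0\}$. By~\eqref{eq:dp},
\[
\beta_y\le X_y\le e^{\epsilon_k}\beta_y+\delta_k .
\]
Label the symbols so that $\E X_0\ge1/2$. For large $k$ this forces $\beta_0\ge1/3$, so Lemma~\ref{lem:gap}(c) applies to $X_0$ with $\theta=e^{\epsilon_k}-1+3\delta_k$. Write $X_1$ as the sum of $\min\{X_1,e^{\epsilon_k}\beta_1\}$ and a variable in $[0,\delta_k]$. Apply Lemma~\ref{lem:gap}(c) to the first term, with $\theta=e^{\epsilon_k}-1$, and Lemma~\ref{lem:gap}(b) to the second. Both values of $\theta$ satisfy $\theta^2=\epsilon_k^2+o(\delta_k+\epsilon_k^2)$. By Lemma~\ref{lem:gap}(a) and $\E X_0+\E X_1=1$,
\[
1-\Gamma\le\psi(\rho)\delta_k+\tfrac{1-\alpha}{8}\epsilon_k^2+o(\delta_k+\epsilon_k^2),
\]
uniformly in $\tau$. We use $\Gamma\ge2^{-\rho}$ for the finitely many early iterations. Since $H_0>0$ and $\Lambda_k\to\infty$,
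\[
\ln\frac1{H_k}\le\sum_{t<k}\Big(\psi(\rho)\delta_t+\frac{1-\alpha}{8}\epsilon_t^2\Big)+o(\Lambda_k).
\]

\emph{Step 3: conclusion.} We have $\psi(\rho)\le\psi_n$ and $1-\alpha\le2/(n+2)$. Hence~\eqref{eq:moment} gives
\[
\ln\frac1{e_k}\le\frac2{n\rho}\sum_{t<k}\Big(\psi_n\delta_t+\frac{\epsilon_t^2}{4(n+2)}\Big)+o(\Lambda_k).
\]
This holds for every $\rho<2/n$, which proves (b).

\end{document}
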